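# Asymptotically exact linear rates for over-relaxed $(A,\eta,m)$-proximal point algorithms under a non-Euclidean Minty condition and an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We correct and extend the convergence theorem of Lan (J. Inequal. Appl. 2013:97) for the over-relaxed $(A,\eta,m)$-proximal point algorithm with errors in Hilbert spaces. Two inequalities are assumed along the iterates. One is a weak Minty inequality with constant $\sigma$, measured by the gradient of a $\mu$-strongly convex, $L$-smooth function. The other is an error bound with constant $t$. For a relaxation factor $\alpha\ge1$ and vanishing errors, we prove strong convergence whenever

$$L(\alpha-1)^2+2\alpha\sigma<\mu+(L-\mu)\big(\sqrt{t^2+\alpha-1}-t\big)^2,$$

with an explicit linear rate if the additive errors decay geometrically. For $1<\alpha<2$, this condition is sharp at an unbounded sequence of values of $t$, and sharp up to an additive change of $3/5$ in $t$ at all other values. For $\mu<L$ and $\sigma<\mu/2$, we find the worst-case rate as $t\to\infty$, with exact constants. Its distance from $1$ has order $t^{-2}$ below a critical relaxation factor and order $t^{-4}$ at that factor.

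**MSC:** 47H05; 47J25; 49J40

**Keywords:** $(A,\eta,m)$-monotonicity; over-relaxed proximal point algorithm with errors; weak Minty condition; error bound; worst-case rate

## 1 Introduction

In 2013, Lan [1] continued the work of Verma [2, 3] on the variational inclusion

$$0\in M(x),\tag{1.1}$$

where $M$ is an $(A,\eta,m)$-monotone operator on a real Hilbert space $\mathcal H$. With $p_n=(A+\rho_nM)^{-1}(Ax_n)$, the iteration considered there is

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n+e_n,\qquad \|y_n-p_n\|\le\delta_n\|y_n-x_n\|.\tag{1.2}$$

The main theorem of [1] asserts linear convergence under a cocoercivity inequality along the iterates. That inequality does not involve $\eta$, although $\eta$ may carry all the monotonicity of the problem.

**Example 1.1** Let $N$ be maximal monotone, and let $g$ be strongly convex with Lipschitz gradient. The operator $M=N\circ\nabla g$ need not be monotone. It is $(I,\eta,0)$-monotone for $\eta(x,y)=\nabla g(x)-\nabla g(y)$. In this case (1.2) is a relaxed Bregman proximal point method for $N$ (cf. [4]), written in the dual variable.

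Sharp results are known in quadratic geometry. Let $A=I$, let $M$ be maximal monotone, and let $M^{-1}$ be $c$-Lipschitz at $0$ in the sense of Rockafellar [5]. For $1\le\alpha<2$, Tao and Yuan [6] found the optimal rate

$$\vartheta^2=1-\frac{\alpha(2-\alpha)}{1+t^2},\qquad t=c/\rho.\tag{1.3}$$

Gu and Yang [7] settled the case $\alpha<1$. Under weak Minty conditions, Evens et al. [8] obtained a tight relaxation range, and linear convergence under metric subregularity. Alcantara [9] extended this theory to Hilbert spaces. The preconditioners in [8, 9] are linear and self-adjoint. Linear convergence with nonlinear kernels is studied in [10, 11]. We know of no earlier counterpart of (1.3) with exact constants for non-quadratic $g$ in Example 1.1.

In this paper we analyze (1.2) under a weak Minty inequality (H1) in the geometry of $g$ and an error bound (H2), both relative to one solution. Theorem 4.1 gives a convergence condition and a rate, which reduces to (1.3) in the Euclidean case. Its Lyapunov function is a rescaled Moreau envelope plus a quadratic, and it covers relaxation factors for which the usual Bregman distance estimate gives no descent. Theorem 4.2 shows how sharp the condition is. Theorem 4.3 shows that the rate is asymptotically exact under (H1) and (H2) when $\mu<L$ and $\sigma<\mu/2$.

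## 2 Preliminaries

For $0<\mu\le L$, let $\mathcal F_{\mu,L}$ be the class of $\mu$-strongly convex functions on $\mathcal H$ with $L$-Lipschitz gradient. We write $\ell=L-\mu$.

**Definition 2.1** Let $A:\mathcal H\to\mathcal H$ and $\eta:\mathcal H\times\mathcal H\to\mathcal H$ satisfy

$$\|Ax-Ay\|\le s\|x-y\|,\quad \|\eta(x,y)\|\le\tau\|x-y\|,\quad \langle Ax-Ay,\eta(x,y)\rangle\ge r\|x-y\|^2,$$

where $r,s,\tau>0$. For $m\ge0$, an operator $M:\mathcal H\to2^{\mathcal H}$ is *$(A,\eta,m)$-monotone* if

- (i) $\langle u-v,\eta(x,y)\rangle\ge-m\|x-y\|^2$ whenever $u\in M(x)$ and $v\in M(y)$;
- (ii) $A+\rho M$ is onto for every $\rho>0$.

**Lemma 2.1** ([1, Lemmas 2.2 and 3.1]) *If $\rho>0$ and $\rho m<r$, then $(A+\rho M)^{-1}$ is single-valued and $\tau/(r-\rho m)$-Lipschitz. The solutions of (1.1) are the fixed points of $(A+\rho M)^{-1}\circ A$.*

**Lemma 2.2** *Let $g\in\mathcal F_{\mu,L}$ and $\nabla g(0)=0$. There is a lower semicontinuous convex function $f:\mathcal H\to[0,\infty]$ with $f(0)=0$ such that every $p\in\mathcal H$ has a decomposition*

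$$p=\xi+\zeta,\qquad \xi\in\partial f(\zeta),\qquad \nabla g(p)=\mu p+\ell\xi.$$

*Proof* If $\ell=0$, take $f=0$ and $\xi=0$. Otherwise $g_0=(g-g(0)-\frac\mu2\|\cdot\|^2)/\ell$ is convex with nonexpansive gradient. By Moreau's theorem (see [12, Theorem 18.15]), $g_0(p)=\min_z\{f(z)+\frac12\|p-z\|^2\}$ for some proper lower semicontinuous convex $f$. Take $\xi=\nabla g_0(p)$ and $\zeta=\operatorname{prox}_f(p)$. Since $g_0$ attains its minimum value $0$ at $0$, so does $f$. $\square$

The function in the next proof is of the type used by Goujaud, Taylor and Dieuleveut [13].

**Lemma 2.3** *Suppose that $\langle\xi_n,\zeta_n\rangle\ge\max\{0,\langle\xi_j,\zeta_n\rangle\}$ for all $j,n\ge0$, and put $p_n=\xi_n+\zeta_n$. Then some $g\in\mathcal F_{\mu,L}$ satisfies $\nabla g(0)=0$ and $\nabla g(p_n)=\mu p_n+\ell\xi_n$ for all $n$.*

*Proof* Let $C$ be the closed convex hull of $0$ and the points $\xi_n$. The hypothesis says that $P_Cp_n=\xi_n$. The function $g=\frac L2\|\cdot\|^2-\frac\ell2\operatorname{dist}^2(\cdot,C)$ has gradient $\mu I+\ell P_C$, so it has the required properties. $\square$

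## 3 Remarks and algorithm frameworks

We first recall the statement to be improved.

**Theorem L** (as stated in [1, Theorem 4.1]) *Let $M$ be $(A,\eta,m)$-monotone, with $A$ also $r$-strongly monotone. In (1.2), let $\{\delta_n\}$ and $\{\|e_n\|\}$ be summable, $\rho_n\uparrow\rho<r/m$ and $\alpha=\limsup\alpha_n>1$. Suppose that, for a solution $x^*$ and some $\gamma>1/2$,*

$$\langle Ax_n-Ax^*,p_n-x^*\rangle\ge\gamma\|p_n-x^*\|^2,\tag{3.1}$$

$$\alpha+s^2k^2[\alpha-2\gamma(\alpha-1)]<2,\qquad k=\frac{\tau}{r-\rho m}<1.\tag{3.2}$$

*Then $\{x_n\}$ converges linearly to $x^*$.*

**Remark 3.1** This statement needs correction. On $\mathbb R$, take $A=2I$, $M=8I$, $\eta(x,y)=x-y$, $m=1/2$, $\rho_n=1$, $\gamma=9/10$, $\alpha_n=3$ and no errors. Then $p_n=x_n/5$, and both (3.1) and (3.2) hold. However, $x_{n+1}=-\frac75x_n$.

**Remark 3.2** The estimate in [1] requires $\alpha-2\gamma(\alpha-1)\ge0$, and it uses (3.1) with $x_n-x^*$ in place of $Ax_n-Ax^*$. Suppose that both corrections are made. Since $sk\ge1$, condition (3.2) then forces $\alpha<2$ and $\gamma>1$, and

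$$\langle x_n-p_n,p_n-x^*\rangle\ge(\gamma-1)\|p_n-x^*\|^2.$$

Thus (H1) and (H2) below hold with $g=\frac12\|\cdot\|^2$, $\sigma=0$ and $t=1/(\gamma-1)$, and Theorem 4.1 applies. A linear rate also requires more than summability of $\|e_n\|$, as the recursion $x_{n+1}=\frac12x_n+(n+1)^{-2}$ shows.

We use the same iteration with weaker requirements on its parameters.

**Algorithm 3.1** *Step 1.* Choose $x_0\in\mathcal H$.

*Step 2.* Choose $\alpha_n\ge0$, $\delta_n\ge0$ and $\rho_n>0$ such that $\delta_n\to0$ and $\sup_n\rho_nm<r$.

*Step 3.* Generate $\{x_n\}$ by (1.2), where $e_n\to0$.

Put $d_n=x_n-p_n$. Given a solution $x^*$, a function $g\in\mathcal F_{\mu,L}$ and constants $\sigma\ge0$, $t>0$, our hypotheses are that, for all $n$,

$$\langle d_n,\nabla g(p_n)-\nabla g(x^*)\rangle\ge-\sigma\|d_n\|^2,\tag{H1}$$

$$\|p_n-x^*\|\le t\|d_n\|.\tag{H2}$$

Like (3.1), they concern only the iterates. They can be checked from the data by using Lipschitz continuity of $M^{-1}$, an assumption suggested in [1, Remark 4.2].

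**Lemma 3.1** *Suppose that $\rho_n\ge\rho>0$ and that*

$$\|x-x^*\|\le c\|v\|\quad\text{whenever }v\in M(x),\tag{3.3}$$

*where $c>0$. Let $\varepsilon\ge0$ satisfy, for all $x,y\in\mathcal H$,*

$$\langle x-y,\nabla g(y)-\nabla g(x^*)\rangle\ge\langle Ax-Ay,\eta(y,x^*)\rangle-\varepsilon\|x-y\|\|y-x^*\|.\tag{3.4}$$

*Then (H1) and (H2) hold with $t=cs/\rho$ and $\sigma=\varepsilon t+\rho mt^2$.*

*Proof* Since $Ax_n-Ap_n\in\rho_nM(p_n)$, we have $\|p_n-x^*\|\le(cs/\rho_n)\|d_n\|$. This gives (H2), and also

$$\langle Ax_n-Ap_n,\eta(p_n,x^*)\rangle\ge-\rho_nm\|p_n-x^*\|^2\ge-\rho mt^2\|d_n\|^2.$$

Now (H1) follows from (3.4). $\square$

Inequality (3.4) always holds with $\varepsilon=L+s\tau$. In Example 1.1 it holds with $\varepsilon=0$, and then $\sigma=0$.

## 4 Convergence analysis

For $\alpha\ge1$, write

$$\beta=\alpha-1,\qquad T=\sqrt{t^2+\beta},\qquad \Delta=\Delta(\alpha)=\mu-L\beta^2-2\alpha\sigma.$$

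The condition in the abstract becomes

$$\Delta+\ell(T-t)^2>0.\tag{4.1}$$

Call a pair $(\kappa,h)$ *admissible* if $0<\kappa<\alpha(2-\alpha)$, $\sqrt\kappa\le h<\alpha$ and

$$T^2\big[\ell(h^2-\kappa)+L\alpha(\alpha-h)\kappa\big]\le(\alpha-\kappa)\big[(\alpha-h)\Delta+\ell\beta h\big].\tag{4.2}$$

For fixed $h$, this inequality is linear in $\kappa$.

**Theorem 4.1** *Let $M$ be $(A,\eta,m)$-monotone, and let $\{x_n\}$ be generated by Algorithm 3.1 and satisfy (H1) and (H2). Suppose that $\alpha\ge1$ satisfies (4.1) and that*

$$0<\underline\alpha:=\liminf_n\alpha_n\le\limsup_n\alpha_n\le\alpha.$$

*Then admissible pairs exist, and $x_n\to x^*$ strongly. For every admissible pair,*

$$\limsup_n\|x_n-x^*\|^{1/n}\le\max\Big\{\sqrt{1-\kappa\underline\alpha/\alpha},\ \limsup_n\|e_n\|^{1/n}\Big\}.\tag{4.3}$$

*Proof* Since $(T-t)^2\le\beta$, condition (4.1) gives $(1-\beta)(\mu+L\beta)>0$. Hence $\alpha<2$. At $\kappa=0$ and $h=\alpha(1-t/T)\in[0,\alpha)$, the right side of (4.2) exceeds the left side by

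$$\alpha^2\,\frac tT\,\big[\Delta+\ell(T-t)^2\big]>0.$$

By continuity, some nearby pair is admissible.

Fix any admissible pair. After a translation and the subtraction of a linear function from $g$, we may assume that $x^*=0$ and $\nabla g(0)=0$.

*Step 1: a quadratic inequality.* Put

$$q=\sqrt{1-\kappa},\qquad \lambda=\frac{h-\kappa}{hq^2},\qquad b=1+(\beta-h)\lambda,$$

$$P=\ell(h^2-\kappa)+L\alpha(\alpha-h)\kappa,\qquad Q=\frac{(\alpha-h)\Delta+\ell\beta h}{\alpha}.$$

Then $q>\beta$, $\lambda>0$ and $P>0$. Condition (4.2) reads $T^2P\le\alpha(\alpha-\kappa)Q$, so $Q>0$.

For arbitrary $x,p,\xi\in\mathcal H$, set

$$\zeta=p-\xi,\quad d=x-p,\quad X=x/\alpha,\quad Y=X-d,\quad w=\xi-\beta X.$$

Thus $p=\beta X+Y$ and $\zeta=Y-w$. Define

$$\Pi=\|Y\|^2-q^2\|X\|^2,\qquad \Gamma=\langle d,\mu p+\ell\xi\rangle+\sigma\|d\|^2,\qquad E=t^2\|d\|^2-\|p\|^2,$$

$$B=2\langle\xi,\zeta\rangle+\lambda^{-1}\|bY-\zeta\|^2-2q^2b\langle\xi,X\rangle+q^2\lambda\|\xi\|^2.$$

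We have $\mu p+\ell\xi=(\mu+L\beta)X-\mu d+\ell w$ and $\alpha(L\beta-\mu+2\sigma)=\ell\beta-\Delta$. Together with $2\langle X,Y\rangle=\|X\|^2+\|Y\|^2-\|d\|^2$, these give

$$2\Gamma=(\mu+L\beta)(\kappa\|X\|^2-\Pi)+\frac{\ell\beta-\Delta}{\alpha}\|d\|^2+2\ell\langle w,d\rangle,\tag{4.4}$$

$$E=T^2\|d\|^2-\alpha(\alpha-\kappa)\|X\|^2-\alpha\Pi.\tag{4.5}$$

Next expand $B$ in $w$, using $bY-\zeta=(\beta-h)\lambda Y+w$ and $q^2\lambda h=h-\kappa$. The coefficient of $\|w\|^2$ is

$$-2+\lambda^{-1}+q^2\lambda=-\frac{\kappa(h^2-\kappa)}{h(h-\kappa)}\le0.$$

The part linear in $w$ is $-2(\alpha-h)\langle w,d\rangle$. The remaining part is

$$2\beta\langle X,Y\rangle+(\beta-h)^2\lambda\|Y\|^2+q^2(\lambda\beta^2-2b\beta)\|X\|^2.$$

It follows that

$$B\le[\beta+(\beta-h)^2\lambda]\Pi+[\beta\kappa+h(h-\kappa)]\|X\|^2-\beta\|d\|^2-2(\alpha-h)\langle w,d\rangle.\tag{4.6}$$

Add (4.4), (4.5) and (4.6) with weights $\alpha-h$, $Q/T^2$ and $\ell$. The terms in $\langle w,d\rangle$ and $\|d\|^2$ cancel. The coefficient of $\|X\|^2$ is $P-\alpha(\alpha-\kappa)Q/T^2\le0$. Therefore

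$$a\Pi+\ell B+2(\alpha-h)\Gamma+\frac{Q}{T^2}E\le0\quad\text{for all }x,p,\xi,\tag{4.7}$$

where

$$a=(\alpha-h)(\mu+L\beta)-\ell[\beta+(\beta-h)^2\lambda]+\alpha Q/T^2.$$

To find the sign of $a$, take $p=\xi=0$ and $x\ne0$. Then $B\ge0$, $\Gamma\ge0$, $E>0$ and $\Pi=(\beta^2-q^2)\|X\|^2<0$. So (4.7) gives $a>0$.

*Step 2: the Lyapunov function.* With $f$ from Lemma 2.2, define

$$F(v)=\min_z\{2f(z)+\lambda^{-1}\|v-z\|^2\},\qquad V(x)=a\|x/\alpha\|^2+\ell F(bx/\alpha).$$

The function $V$ is convex with Lipschitz gradient, $V(0)=0$, and $V(x)\ge a\alpha^{-2}\|x\|^2$. Since $V\ge0$, we have $\|\nabla V\|^2\le2\operatorname{Lip}(\nabla V)\,V$. Hence $\sqrt V$ is Lipschitz.

Take $x=x_n$ and $p=p_n$, and decompose $p$ by Lemma 2.2. The subgradient inequality gives $f(\zeta)\le\langle\xi,\zeta\rangle$. It also gives the first of the bounds

$$2f(\zeta)+2\langle\xi,v-\zeta\rangle-\lambda\|\xi\|^2\le F(v)\le2f(\zeta)+\lambda^{-1}\|v-\zeta\|^2,$$

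and the second follows by taking $z=\zeta$. Consequently $F(bY)-q^2F(bX)\le B$. By (H1) and (H2), $\Gamma\ge0$ and $E\ge0$. Thus (4.7) yields

$$V(x_n-\alpha d_n)-q^2V(x_n)\le a\Pi+\ell B\le0.\tag{4.8}$$

*Step 3: variable parameters and errors.* Let $\alpha_n'=\min\{\alpha_n,\alpha\}$. By convexity and (4.8),

$$V(x_n-\alpha_n'd_n)\le(1-\kappa\alpha_n'/\alpha)V(x_n).$$

For large $n$, (1.2) gives $\|y_n-p_n\|\le\delta_n(1-\delta_n)^{-1}\|d_n\|$. Lemma 2.1 gives $\|d_n\|=O(\|x_n\|)$. Since $\alpha_n-\alpha_n'\to0$,

$$\|x_{n+1}-(x_n-\alpha_n'd_n)\|\le o(1)\|x_n\|+\|e_n\|.$$

Hence $v_n=\sqrt{V(x_n)}$ satisfies, for some constant $c_1$,

$$v_{n+1}\le\Big(\sqrt{1-\kappa\underline\alpha/\alpha}+o(1)\Big)v_n+c_1\|e_n\|.$$

Iterating this inequality proves that $v_n\to0$ and that (4.3) holds. $\square$

**Remark 4.1** For $\mu=L=1$ and $\sigma=0$, condition (4.2) reduces to $\kappa\le\alpha(2-\alpha)/(1+t^2)$, which is (1.3).

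In general, the standard quadratic bounds on $g$ at $p_n$ show that an exact step lowers the Bregman distance to $x^*$ by at least $\frac\Delta2\|d_n\|^2$. That argument needs $\Delta>0$, whereas Theorem 4.1 does not. For example, let $\mu=1$, $L=4$, $\sigma=0$ and $t=1$. At $\alpha=3/2$ we have $\Delta=0$, and $(\kappa,h)=(3/76,1/4)$ is admissible. At $\alpha=1.53$ we have $\Delta<0$, and (4.1) still holds.

The inequalities for $f$ in Step 2 are those behind the weighted off-by-one constraint of Lessard, Recht and Packard [14].

We can also treat relaxation in the variable $Ax$, as in [3] and [1, Remark 4.3].

**Corollary 4.1** *Let $A=\nabla\Phi$ with $\Phi\in\mathcal F_{r,s}$, and let $M$ be maximal monotone with a zero $x^*$ satisfying (3.3). Suppose that*

$$Ax_{n+1}=(1-\alpha_n)Ax_n+\alpha_ny_n,\qquad\|y_n-Ap_n\|\le\delta_n\|y_n-Ax_n\|,$$

*where $\alpha_n\to\alpha\ge1$, $\delta_n\to0$ and $\rho_n\ge\rho>0$. Put $t=cs/\rho$. Then $x_n\to x^*$ R-linearly provided that*

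$$(\alpha-1)^2<\frac rs+\Big(1-\frac rs\Big)\big(\sqrt{t^2+\alpha-1}-t\big)^2.$$

*Proof* Let $g=\Phi^*\in\mathcal F_{1/s,1/r}$. The sequence $\{Ax_n\}$ is generated by Algorithm 3.1 for the operator $M\circ\nabla g$ of Example 1.1. This operator satisfies (3.3) at $Ax^*$ with constant $cs$. Apply Lemma 3.1 with $\varepsilon=m=0$, then Theorem 4.1, and use $r\|x_n-x^*\|\le\|Ax_n-Ax^*\|$. $\square$

We turn to lower bounds. Fix $\mu$, $L$ and $\sigma$. An *$(\alpha,t)$-run* is a sequence generated by Algorithm 3.1 with $\alpha_n\equiv\alpha$ and no errors that satisfies (H1) and (H2) for some $g\in\mathcal F_{\mu,L}$. The Hilbert space and the $(A,\eta,m)$-monotone operator are arbitrary. Complex spaces are regarded as real Hilbert spaces.

The first construction uses cycles on roots of unity, as was done for the heavy-ball method in [13].

**Theorem 4.2** *Let $1<\alpha<2$, and for integers $K\ge3$ put*

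$$t_K=\sqrt{\frac{\alpha^2}{4\sin^2(\pi/K)}-\beta}.$$

- *(i) If $t=t_K$, then all $(\alpha,t)$-runs converge if and only if (4.1) holds.*
- *(ii) If (4.1) fails at some $t>0$, then there is a nonconstant periodic $(\alpha,t+3/5)$-run in the plane.*

*Proof* (i) Sufficiency follows from Theorem 4.1. Suppose that (4.1) fails. In $\mathcal H=\mathbb C$, let

$$\varphi=\frac\pi K,\qquad z=e^{-2i\varphi},\qquad u=\frac{\beta+z}{1-z}=\frac{\beta-1}2-\frac{i\alpha}2\cot\varphi.$$

Then $|u|=t$ and $T=\alpha/(2\sin\varphi)$. Take $A=I$, $M=u^{-1}I$ and $\rho_n=1$. Let $\eta(x,y)=\omega_0(x-y)$, where the unit vector $\omega_0$ bisects the smaller angle between $1$ and $u^{-1}$. Since $u$ is not real, $M$ is $(I,\eta,0)$-monotone. The algorithm has the periodic orbit

$$x_n=(1+u^{-1})z^n,\qquad p_n=z^n,\qquad d_n=u^{-1}z^n,$$

and (H2) holds with $x^*=0$.

It remains to construct $g$. Write $\bar u/t=ie^{i\psi}$, where $\tan\psi=\frac{1-\beta}{1+\beta}\tan\varphi$ and $0<\psi<\varphi$. Put

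$$\chi=\frac{1+u+T\bar u/t}{\alpha}=\frac{i(e^{i\psi}-e^{i\varphi})}{2\sin\varphi},\qquad\text{so that}\qquad\frac{\chi}{1-\chi}=\frac{\sin\frac{\varphi-\psi}2}{\sin\frac{\varphi+\psi}2}\,e^{i\varphi}.$$

For $\xi_n=\chi z^n$ and $\zeta_n=(1-\chi)z^n$, we get

$$\langle\xi_{n+j},\zeta_n\rangle=|\chi||1-\chi|\cos((2j-1)\varphi).$$

This is positive and maximal at $j=0$. Lemma 2.3 therefore provides $g$ with $\nabla g(0)=0$ and $\nabla g(p_n)=(\mu+\ell\chi)u\,d_n$. Now $2\alpha\operatorname{Re}u=\beta^2-1$ and

$$2\alpha\operatorname{Re}(\chi u)=2\operatorname{Re}(u+u^2)+2Tt=\beta^2-(T-t)^2.$$

Hence

$$2\alpha\big[\operatorname{Re}((\mu+\ell\chi)u)+\sigma\big]=-\Delta-\ell(T-t)^2\ge0,$$

which is (H1).

(ii) We have $t_3\le1/\sqrt3<3/5$ and $t_K\to\infty$. The formula for $u$ gives

$$0<t_{K+1}-t_K\le\cot\frac\pi{K+1}-\cot\frac\pi K\le\frac{4\pi}{27}<\frac35.$$

So some $t_K$ lies in $[t,t+3/5]$. Since $T-t$ decreases in $t$, condition (4.1) also fails at $t_K$, and the construction in (i) applies. $\square$

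Let $\vartheta^*(\alpha,t)$ be the supremum of $\limsup_n\|x_n-x^*\|^{1/n}$ over all $(\alpha,t)$-runs. If $\mu<L$ and $\sigma<\mu/2$, then $\Delta$ has a unique zero $\alpha_*=1+\beta_*$ in $[1,\infty)$, and $1<\alpha_*<2$.

**Theorem 4.3** *Let $0<\mu<L$ and $0\le\sigma<\mu/2$.*

*(i) For fixed $\alpha\in[1,\alpha_*)$,*

$$\lim_{t\to\infty}t^2\big(1-\vartheta^*(\alpha,t)^2\big)=\frac{\Delta(\alpha)}L.$$

*(ii) If $\alpha=\alpha(t)\ge1$ and $t^2\Delta(\alpha)\to D\in(-\ell\beta_*^2/4,\infty)$, then*

$$\lim_{t\to\infty}t^4\big(1-\vartheta^*(\alpha,t)^2\big)=\Psi(D):=\min_{0<\nu\le1}\frac{D+\ell\beta_*^2/(4\nu)}{L-\ell\nu/\alpha_*^2}>0.$$

*In particular, (ii) applies to $\alpha=\alpha_*$ with $D=0$. In both cases the rates of Theorem 4.1 attain the limit.*

*Proof* *Step 1: the upper bounds on $\vartheta^*$.* In case (i), fix $0<k<\Delta/L$. The pair $\kappa=k/t^2$, $h=\sqrt\kappa$ is admissible for large $t$, because the two sides of (4.2) tend to $L\alpha^2k$ and $\alpha^2\Delta$.

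In case (ii), we have $\alpha\to\alpha_*$. Fix $0<k<\Psi(D)$ and put

$$h_0=\max\{\sqrt k,\alpha_*\beta_*/2\},\qquad \nu=\frac{\alpha_*\beta_*}{2h_0},\qquad\kappa=\frac k{t^4},\qquad h=\frac{h_0}{t^2}.$$

Either $\nu=1$ or $h_0^2=k$, so $h_0^2-k=\nu(h_0^2-k)$. Therefore $t^2$ times the difference of the right and left sides of (4.2) tends to

$$\alpha_*^2\Big[D+\frac{\ell\beta_*^2}{4\nu}-k\Big(L-\frac{\ell\nu}{\alpha_*^2}\Big)\Big]>0.$$

The pair is again admissible for large $t$. In both cases Theorem 4.1 gives $1-(\vartheta^*)^2\ge\kappa$.

It remains to construct runs with rate $q=\sqrt{1-\kappa}$ for all large $t$. From now on, $\kappa=k/t^2$ with $k>\Delta/L$ in case (i), and $\kappa=k/t^4$ with $k>\Psi(D)$ in case (ii).

*Step 2: the orbit and the function $g$.* Decaying spirals and their orthogonal sums appear in lower bounds for heavy-ball dynamics [15, 16]. We use a radial component together with a Gaussian mixture of spirals.

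Fix $\nu\in(0,1]$ and $\theta>1$, to be specified below. Choose integers $K=K(t)$ so that $\varphi=\pi/K$ satisfies

$$4\nu\varphi^2t^2/\alpha^2\to\theta.\tag{4.9}$$

Let $\mathsf E$ denote expectation under the centered Gaussian law of variance $-2\ln q$. Thus $\mathsf Ee^{ij\omega}=q^{j^2}$. On $\Omega=\{*\}\cup\mathbb R$, place mass $1-\nu$ at $*$ and $\nu$ times this law on $\mathbb R$. In $\mathcal H=L^2(\Omega;\mathbb C)$, define

$$\begin{aligned}&Z=q,&&\xi=\beta+q,&&\zeta=0&&\text{at }*,\\&Z=qe^{i(\omega-2\varphi)},&&\xi=\beta,&&\zeta=e^{i\varphi}Z&&\text{at }\omega\in\mathbb R.\end{aligned}$$

For large $t$, the difference $q-\beta$ is bounded below by a positive constant. Put

$$p=\xi+\zeta,\qquad X=\frac p{\beta+Z},\qquad d=(1-Z)X,$$

$$x_n=\alpha Z^nX,\qquad p_n=Z^np,\qquad d_n=Z^nd.$$

Then $x_n=p_n+d_n$, $x_{n+1}=x_n-\alpha d_n$ and $\|x_n\|=q^n\|x_0\|>0$. For integers $j\ge-n$,

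$$\langle Z^{n+j}\xi,Z^n\zeta\rangle=\nu\beta\,q^{2n+2+j(j-1)}\cos((2j-1)\varphi).\tag{4.10}$$

The maximum of this expression is nonnegative and is attained at both $j=0$ and $j=1$. Lemma 2.3 gives $g\in\mathcal F_{\mu,L}$ with $\nabla g(0)=0$ and $\nabla g(p_n)=Z^n(\mu p+\ell\xi)$.

*Step 3: the conditions (H1) and (H2).* Since $|Z|=q$, it suffices to check them at $n=0$, with $x^*=0$. Put $w=\xi-\beta X=ZX-\zeta$ and $R=(1-Z)w$. By (4.10),

$$0=\langle\zeta,(1-Z)\xi\rangle=\langle ZX-w,\beta d+R\rangle.$$

We also have

$$2\langle ZX,d\rangle=\kappa\|X\|^2-\|d\|^2,\qquad\langle ZX,R\rangle=\kappa\langle X,w\rangle-\langle d,w\rangle,\qquad2\langle w,R\rangle=\kappa\|w\|^2+\|R\|^2.$$

These identities give

$$2\alpha\langle w,d\rangle=\alpha\kappa\|X\|^2-\beta\|d\|^2-\kappa\|X-w\|^2-\|R\|^2.$$

Identity (4.4) does not require admissibility, and here $\Pi=0$. Substitution yields

$$2\alpha\Gamma=L\alpha^2\kappa\|X\|^2-\Delta\|d\|^2-\ell\kappa\|X-w\|^2-\ell\|R\|^2.\tag{4.11}$$

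At $*$, we have $X=1$, while $d$, $X-w$ and $R$ are $O(\kappa)$. On $\mathbb R$, uniformly in $\omega$,

$$X-1=\frac{(e^{i\varphi}-1)Z}{\beta+Z}=O(\varphi),\qquad w=-\beta(X-1),\qquad |w|^2=\frac{\beta^2\varphi^2}{\alpha^2}\big(1+O(|1-Z|+\varphi^2)\big).$$

Moreover, $\mathsf E|1-Z|^2=\kappa+4q^2\sin^2\varphi$ and $\mathsf E|1-Z|^3=O(t^{-3})$. It follows that

$$\|X\|\to1,\qquad\|p\|=\alpha+o(1),\qquad\|X-w\|^2\to\nu,$$

$$\|d\|^2=(1+o(1))\,\nu(4\varphi^2+\kappa),\qquad\|R\|^2=\frac{\nu\beta^2\varphi^2}{\alpha^2}(4\varphi^2+\kappa)+O(t^{-5}+\kappa^2).$$

By (4.9) and $\theta>1$, condition (H2) holds for large $t$.

In case (i), (4.11) gives

$$2\alpha t^2\Gamma\to k(L\alpha^2-\ell\nu-\Delta\nu)-\theta\alpha^2\Delta.$$

This limit is positive if $\nu$ is small and $\theta$ is close to $1$. In case (ii),

$$2\alpha t^4\Gamma\to\alpha_*^2\Big[k\Big(L-\frac{\ell\nu}{\alpha_*^2}\Big)-\theta D-\frac{\theta^2\ell\beta_*^2}{4\nu}\Big].$$

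This limit is positive if $\nu$ attains the minimum defining $\Psi(D)$ and $\theta$ is close to $1$. With these choices, (H1) holds for large $t$.

*Step 4: the operator $M$.* For $j\ge1$,

$$\mathsf E|1-Z^j|^2=1+q^{2j}-2q^{j+j^2}\cos2j\varphi\ge1-q^{2j}\ge\kappa.$$

Pointwise, $q-\beta\le|p|\le2$ and $|d|\le|1-Z||p|/(q-\beta)$. For each fixed $\epsilon>0$, the Gaussian tail bound shows that the set $\{|1-Z|>\epsilon\}$ has measure $o(\kappa)$. Hence, uniformly in $j\ge1$,

$$\|(1-Z^j)d\|^2\le\frac{\epsilon^2}{(q-\beta)^2}\|(1-Z^j)p\|^2+o(\kappa),\qquad\|(1-Z^j)p\|^2\ge\nu(q-\beta)^2\kappa.$$

Thus the map $p_n\mapsto d_n$ is $\mu/(2L)$-Lipschitz for large $t$. By Kirszbraun's theorem, it extends to $\mathcal H$ with the same constant. Let $M$ be this extension followed by the projection onto the closed convex hull of $\{d_n\}$. That hull is compact, because $d_n\to0$. We have $M(p_n)=d_n$ and, by continuity, $M(0)=0$.

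Take $A=I$, $\eta(x,y)=\nabla g(x)-\nabla g(y)$ and $\rho_n=1$. The inequalities of Definition 2.1 hold with $r=\mu$, $s=1$, $\tau=L$ and $m=\mu/2$. Schauder's fixed point theorem, applied to $x\mapsto v-\rho M(x)$, shows that $I+\rho M$ is onto for every $\rho>0$. Finally, $p_n=(I+M)^{-1}x_n$. So $\{x_n\}$ is an $(\alpha,t)$-run, and $1-(\vartheta^*)^2\le\kappa$.

Letting $k$ tend to $\Delta/L$ or $\Psi(D)$ from both sides completes the proof. $\square$

**Remark 4.2** The lower limit on $D$ cannot be decreased. Indeed, $(T-t)^2\sim\beta_*^2/(4t^2)$. If $D<-\ell\beta_*^2/4$, then (4.1) fails at $t-3/5$ for large $t$, and Theorem 4.2 gives periodic $(\alpha,t)$-runs.

**Remark 4.3** The lower bounds refer to (H1) and (H2) along the iterates, and those of Theorem 4.3 use an infinite-dimensional space. Smaller classes of problems may have better rates, and we do not claim that (4.3) is optimal at every finite $t$. For $\sigma=0$, the cycles of Theorem 4.2 also occur within Example 1.1: take $N$ to be multiplication by $1/((\mu+\ell\chi)u)$, whose real part is nonnegative.
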